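# Smoothness Regularization Is Complete and Rate-Optimal against Adversarial Perturbations on State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against adversarial observations in reinforcement learning penalizes the KL divergence between a policy's action distributions at nearby states. A small penalty is known to imply robustness. We prove a converse for state-adversarial MDPs with arbitrary dynamics. Every stationary policy that is robust at radius $R$ can be converted, without access to the environment, into a policy that is smooth at radius $\epsilon$ and has nearly the same guaranteed return. For $\ell_\infty$ perturbations, effective horizon $H$ and accuracy $\eta$, a ratio $R/\epsilon=\tilde O(\sqrt H/\eta)$ suffices. This ratio is only logarithmic in the dimension $d$ and the number of actions, whereas Gaussian policy smoothing pays a further factor $\sqrt d$. Maximizing the regularized return on unperturbed trajectories therefore gives a certified policy that competes with the best policy robust at radius $R$.

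We also show that no model-free method can do essentially better. Learning from episodes requires $R/\epsilon=\Omega(\sqrt H/\eta)$, however many episodes are used. With a generative model, constant accuracy requires $\exp(\Omega(H\epsilon^2/R^2))$ queries. For general perturbation sets, we bound the ratio by the distance that a reversible random walk can travel. For $\ell_p$ with $p<2$ this gives the different, and again tight, rate $H^{1/p}$. The results are statistical: evaluating our explicit $\ell_\infty$ conversion takes polynomially many calls to an exact attack oracle.

## 1 Introduction

Small changes to the observations of a reinforcement learning (RL) agent can destroy its performance [2]. Zhang et al. [1] modeled this threat as a state-adversarial Markov decision process (SA-MDP). They bounded the loss under attack by the largest change that a perturbation causes in the action distribution. This led them to a defense that trains on unperturbed trajectories and penalizes the worst-case KL divergence between the policy at a state and at its neighbors.

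Their bound goes in one direction only. A robust policy need not be smooth, since it may jump between actions that are equally good. So the regularizer could exclude every good robust policy, and methods that train against an adversary [3] could be fundamentally stronger. Zhang et al. also left open how to certify an agent's reward when the dynamics are too complex to analyze. Gaussian smoothing now provides such certificates [8], but it needs a policy that tolerates noise about $\sqrt d$ times larger than one would expect from the horizon alone.

We study these questions through one quantity. A method has *inflation* $\Lambda$ at accuracy $\eta$ if its output, attacked at radius $\epsilon$, is within $\eta$ of the best candidate policy attacked at radius $R=\Lambda\epsilon$. Table 1 determines the best inflation for $\ell_p$ norms up to logarithmic factors.

**Table 1.** Here $H$ is the effective horizon, $d$ the dimension, and $C=\max\{1,\log|\mathcal A|\}$ for finite action sets. The first two lower bounds hold for small $\eta$ and any number of episodes. The third holds for $N$ queries to a generative model at constant accuracy.

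| Perturbation | Inflation of the KL regularizer | Inflation of every model-free method |
|---|---|---|
| $\ell_\infty$ | $O\big(\sqrt{HC\log(dH/\eta)}/\eta\big)$ | $\Omega(\sqrt H/\eta)$ |
| $\ell_p$, $2\le p<\infty$ | $O\big(\sqrt{pHC}\,\log(H/\eta)/\eta\big)$ | $\Omega(\sqrt H/\eta)$ |
| $\ell_p$, $1\le p<2$ | $O\big((HC/\eta^2)^{1/p}\log(H/\eta)\big)$ | $\Omega\big((H/\log N)^{1/p}\big)$ |

Our contributions are as follows.

- We prove that robust policies can be made smooth whenever reversible random walks with steps in the small perturbation sets tend to stay inside the large ones (Theorem 2). A condition of this kind is necessary (Theorem 3).
- We deduce that the regularized objective of [1] is complete, and that robust RL reduces to ordinary policy search in the unperturbed environment (Theorem 4). For $\ell_\infty$ we give an explicit conversion by a convex program (Theorem 5).
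- We prove matching lower bounds for all algorithms, including those that train against adversaries and output history-dependent policies (Theorem 6).

## 2 Related Work

**Robust RL under observation attacks.** Stochastic policies can be necessary in an SA-MDP [1], and computing an optimal defense is NP-hard [4]. Kaplowitz et al. [5] compute approximate equilibria in history-dependent strategies. Andam et al. [6] derive further upper bounds on the loss under attack and use them as training constraints. The closest converse we know is due to Bukharin et al. [7], who show that a near-optimal Lipschitz policy exists if the rewards and transitions are Lipschitz. We make no regularity assumption on the environment. Comparing with a benchmark at a larger radius follows tolerant robust classification [14]. The attacks in our lower bounds are illusory in the sense of [15].

**Reward certificates.** Policy smoothing [8] and its relatives [9, 10, 11] add noise to the observations. With Gaussian noise of scale $\sigma$, the certificate of [8] loses about $\|\Delta\|_2/\sigma$, where $\Delta$ is the whole sequence of perturbations. For per-step $\ell_\infty$ attacks this calls for $\sigma\approx\epsilon\sqrt{dH}/\eta$. For $\ell_2$ attacks the required noise has norm about $\epsilon\sqrt{dH}/\eta$. The resulting inflation is of order $\sqrt{dH}/\eta$ in both cases. For $\ell_\infty$, polynomial dependence on $d$ is unavoidable when the noise does not depend on the function being smoothed [12, 13]. Our noise depends on the policy.

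**Stability and metric geometry.** A deterministic policy can be smoothed by applying the exponential mechanism [20] to the distances from its decision regions. This is the idea behind reductions from robustness to privacy [21, 22], and it gives inflation $\tilde O(\sqrt H/\eta)$ in any metric. The $\ell_1$ case of Theorem 6 shows that no such bound holds for stochastic policies. Our passage from Lipschitz constraints to reversible chains by duality follows Ball's extension theorem [16]. We combine it with the entropy method for random walks (see [19]) and the forward-backward martingale decomposition [18, 17].

## 3 Methodology

### 3.1 State-Adversarial MDPs and a Reward Certificate

**Notations.** The state space $\mathcal S$ is finite. None of our upper bounds depends on its size, so it may consist of all images or all floating-point vectors. The action space $\mathcal A$ is finite or Euclidean. An *environment* consists of an initial distribution, a transition kernel and rewards $r(s,a)\in[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

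Each state has a perturbation set $B(s)\subseteq\mathcal S$. We assume that $s\in B(s)$, and that $\hat s\in B(s)$ implies $s\in B(\hat s)$. At time $t$ an adversary $\nu$ shows the agent some $\hat s_t\in B(s_t)$, and the environment evolves from the true state $s_t$. The adversary may be randomized and history-dependent. The natural and worst-case returns are

$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad J_B(\pi)=\inf_\nu\,(1-\gamma)\,\mathbb E_{\pi\circ\nu}\sum_{t\ge0}\gamma^t r(s_t,a_t).$$

The benchmark is evaluated against a second family of sets $B^+(s)\ni s$. When $\mathcal S\subset\mathbb R^d$, we take $B$ and $B^+$ to be the $\ell_p$ balls in $\mathcal S$ of radii $\epsilon$ and $R=\Lambda\epsilon$.

For a stationary policy, $\pi(s)$ denotes the action distribution at $s$. Given $C\ge1$, let $\Pi_C$ be the class of stationary policies for which some distribution $q_0$ satisfies $\mathrm{KL}(\pi(s)\|q_0)\le C$ for all $s$. If $\mathcal A$ is finite and $C\ge\log|\mathcal A|$, this class contains every stationary policy. It contains the Gaussian policies with means in $[-1,1]^{d_a}$ and covariance $\sigma^2I$ if $C\ge\frac{d_a}2\log(1+\sigma^{-2})$.

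The regularizer used for PPO in [1], in discounted form, is

$$\mathcal R_B(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\max_{\hat s\in B(s_t)}\mathrm{KL}\big(\pi(s_t)\,\|\,\pi(\hat s)\big).$$

The expectation is over unperturbed trajectories.

**Theorem 1 (Certificate).** *Every stationary policy satisfies $J_B(\pi)\ge J(\pi)-\sqrt{\mathcal R_B(\pi)/2}$.*

This is a standard use of the chain rule and Pinsker's inequality, in the spirit of [8, 10]. The real question is whether good policies with small $\mathcal R_B$ exist.

### 3.2 From Robust Policies to Smooth Policies

For a Markov kernel $K$ on $\mathcal S$, define the policy $K\pi(s)=\sum_oK(o|s)\pi(o)$. It perturbs its own observation and then follows $\pi$. If these perturbations stay in $B^+(s)$, they amount to an attack that $\pi$ already withstands. We therefore look for a kernel that rarely leaves $B^+$ and makes $K\pi$ smooth.

**Definition 1 (Escape probability).** A *$B$-walk* is given by a distribution $m$ and a stochastic matrix $P$ on $\mathcal S$. We require that $m(s)P(s,\hat s)$ be symmetric, and that $P(s,\hat s)=0$ unless $\hat s\in B(s)$. The walk $(X_t)_{t\ge0}$ starts from $m$ and jumps according to $P$ at the times of a rate-one Poisson process. Define

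$$\mathrm{esc}(T)=\sup_{B\text{-walks}}\ \sup_{0\le t\le T}\ \Pr\big[X_t\notin B^+(X_0)\big].$$

**Theorem 2 (Smoothing).** *Let $T,\delta>0$ and suppose that $\mathrm{esc}(T)\le\delta$. For every $\pi\in\Pi_C$ there is a kernel $K$ such that, for all $s$ and all $\hat s\in B(s)$,*

$$K\big(\mathcal S\setminus B^+(s)\,\big|\,s\big)\le5\delta,\qquad \mathrm{KL}\big(K\pi(s)\,\|\,K\pi(\hat s)\big)\le 5C/T.$$

*Consequently, in every environment,*

$$J(K\pi)\ge J_{B^+}(\pi)-5H\delta,\qquad \mathcal R_B(K\pi)\le5HC/T.$$

The same kernel works for all dynamics, rewards and initial states. To find it, we use duality: any obstruction is a weighting of the constraints, and these weights define a $B$-walk. Averaging $\pi$ along this walk dissipates information about the state at a rate equal to the weighted KL divergence across edges. There are at most $C$ nats to dissipate, so the rate is at most $C/T$ at some time before $T$.

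Conversely, a walk that moves quickly forces a large regularizer.

**Theorem 3 (Fast walks obstruct smoothing).** *Suppose some $B$-walk satisfies $\Pr[B^+(X_0)\cap B^+(X_T)=\emptyset]\ge\theta$. Then there is an environment with $\mathcal A=\mathcal S$ in which some stationary policy has $J_{B^+}=1$, and every stationary $\pi$ with $J(\pi)\ge1-\eta$ has*

$$\mathcal R_B(\pi)\ge H\,(2\theta-4\sqrt\eta)/T.$$

### 3.3 Completeness of the Regularizer

For norm balls, the escape probability can be bounded without reference to the particular set $\mathcal S$.

**Lemma 1 (Speed of reversible walks).** *Let $\delta\in(0,1)$ and $n=\lceil2T+\log(2/\delta)\rceil$. Then $\mathrm{esc}(T)\le\delta$ in each of the following cases:*

- *$p=\infty$ and $\Lambda\ge1+\sqrt{8n\log(8d/\delta)}$;*
- *$2\le p<\infty$ and $\Lambda\ge1+14\sqrt{pn}\,\lceil\log(4/\delta)\rceil$;*
- *$1\le p<2$ and $\Lambda\ge1+14\,n^{1/p}\lceil\log(4/\delta)\rceil$;*
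- *$B$ and $B^+$ are balls in an arbitrary metric and $\Lambda\ge n$.*

**Theorem 4 (Completeness).** *Let $\eta\in(0,1/2]$ and suppose that*

$$\mathrm{esc}(5HC/\eta^2)\le\eta/(20H).\tag{1}$$

*This holds for the inflations in the middle column of Table 1, and for $\Lambda=O(HC/\eta^2)$ in any metric.*

*(a) Let $L(\pi)=J(\pi)-\mathcal R_B(\pi)/(4\eta)$. If $\hat\pi$ maximizes $L$ over stationary policies to within $\zeta$, then*

$$J_B(\hat\pi)\ \ge\ L(\hat\pi)-\eta/2\ \ge\ \sup_{\pi\in\Pi_C}J_{B^+}(\pi)-\eta-\zeta.$$

*(b) There is a map $\pi\mapsto\pi'$ on $\Pi_C$ such that, in every environment,*

$$J_{B^+}(\pi)-\eta/4\ \le\ J(\pi')\ \le\ J_B(\pi')+\eta/\sqrt2.$$

*(c) Let $\Pi\subset\Pi_C$ be finite. From $\lceil2\eta^{-2}\log(2|\Pi|/\beta)\rceil$ unperturbed episodes per candidate, one can obtain a policy $\hat\pi$ and a number $v$ such that, with probability at least $1-\beta$,*

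$$J_B(\hat\pi)\ge v\ge\max_{\pi\in\Pi}J_{B^+}(\pi)-2\eta.$$

Part (a) is the converse to the analysis of [1]. Part (b) is a reduction: for any class $\Pi\subset\Pi_C$, a policy that is near-optimal in $\{\pi':\pi\in\Pi\}$ for the *unperturbed* problem also solves the robust one. Part (c) gives a reward certificate that is both valid and competitive.

### 3.4 An Explicit Smoothing: A Case Study on $\ell_\infty$

The kernel of Theorem 2 solves a problem that couples all states. For $\ell_\infty$ it can be computed one observation at a time, at the cost of a logarithmic factor.

Fix $\rho>0$. For $j=(i,\sigma)\in[d]\times\{\pm1\}$ let $\varphi_j(x)=e^{\sigma x_i/\rho}$. For a distribution $\mu$ on $\mathcal S$ write $\mu\pi=\sum_o\mu(o)\pi(o)$. Given $\pi\in\Pi_C$ with reference distribution $q_0$, let $\mu_s$ minimize the convex function

$$G_s(\mu)=\frac1C\,\mathrm{KL}(\mu\pi\,\|\,q_0)+\frac1{2d}\sum_j\Big(\sum_o\mu(o)\,\varphi_j(o-s)\Big)^2,\tag{2}$$

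and set $\pi'(s)=\mu_s\pi$. The second term keeps $\mu$ near $s$. Squaring the exponential moments makes it strongly convex in exactly the quantities through which it depends on $s$.

**Theorem 5 (Explicit smoothing).** *For all $s,\hat s\in\mathcal S$ and $R>0$,*

$$\mu_s\{o:\|o-s\|_\infty>R\}\le3d\,e^{-R/\rho},\qquad\mathrm{KL}\big(\pi'(s)\|\pi'(\hat s)\big)\le4C\sinh^2\frac{\|s-\hat s\|_\infty}{\rho}.$$

*With $\rho=3\epsilon\sqrt{HC}/\eta$, the conclusions of Theorem 4 hold for this map whenever*

$$\Lambda\ge 3\sqrt{HC}\,\log(12dH/\eta)/\eta.$$

*Suppose also that $\mathcal A$ is finite, $q_0$ is uniform and $C=\max\{1,\log|\mathcal A|\}$. Then $\pi'(s)$ can be computed to total variation error $\zeta$ with $\mathrm{poly}(d,|\mathcal A|,1/\zeta)$ oracle calls. Given $\theta\in\mathbb R^{\mathcal A}$ and $w\ge0$, the oracle minimizes $\langle\theta,\pi(o)\rangle+\sum_jw_j\varphi_j(o-s)$ over the states $o$ in a given $\ell_\infty$ ball around $s$.*

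The oracle is a white-box attack on $\pi$ with a distance penalty, and it does not involve the environment. An error of $\zeta$ at every state changes all returns by at most $H\zeta$.

## 4 Lower Bounds

Could a method that searches for attacks during training achieve a smaller inflation? We show that it cannot, even when it only has to compete with four given policies.

A learner knows $\mathcal S,\mathcal A,\gamma,\epsilon,R$ and a class $\Pi$. It interacts with an unknown environment and then outputs any policy $\hat\pi$, possibly randomized and history-dependent. Its *loss* is

$$\max_{\pi\in\Pi}J_{B^+}(\pi)-\mathbb E\,J_B(\hat\pi).$$

With *episodic access*, the learner starts from the initial distribution, sees the true states and chooses arbitrary actions. It can thus simulate any attack on any policy. With a *generative model*, it can sample the transition and reward of any state-action pair. Its computation is unrestricted.

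**Theorem 6 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for all $H\ge20$ and $\Lambda\ge1$, with $|\Pi|=4$.*

*(a) Let $2\le p\le\infty$. For every $N$ there is a family of instances with $d=3$ and $|\mathcal A|=4$ on which every learner using $N$ episodes has worst-case loss at least $c\min\{1,\sqrt H/\Lambda\}$.*

*(b) Let $1\le p\le\infty$. There is a family of instances on which every learner with $N$ generative queries and worst-case loss at most $1/3$ satisfies*

$$4(N+1)\ge\exp\big(cH/\Lambda^{\min\{p,2\}}\big).$$

*For $p\ge2$ these instances have $d=3$ and $|\mathcal A|=4$. For $p<2$ they have $d,|\mathcal A|=O(\Lambda^p)$.*

For $p\ge2$, the agent must respond correctly to a stream of random points on a circle. The adversary rotates each point by about $1/\Lambda$ in a secret direction. The rotated points are still uniform, so the attack cannot be detected. But any agent that responds correctly accumulates a bias of order $H/\Lambda$ in a hidden statistic whose natural fluctuation is $\sqrt H$. The environment punishes this bias.

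**Limitations.** We do not avoid the computational hardness of optimal defense [4], and exact attack oracles are intractable for general networks. Theorem 4(a) optimizes over all stationary policies, and a fixed architecture need not contain the smoothed benchmark. The benchmarks are stationary. For $p<2$, the bounds match only at constant accuracy. The lower bounds are worst-case over environments, so additional structure may permit a smaller inflation.

## Broader Impact

Our results support certifying robust agents from unperturbed data. They also show a limit of empirical evaluation: an agent can pass every attack found within a large simulation budget and still fail under a small, undetectable one. Stronger guarantees than those in Table 1 require assumptions about the environment, which should be stated when such an agent is deployed.

# Appendix

- Section A proves the certificate, the smoothing theorem and its converse.
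- Section B proves the random walk estimate and completeness.
- Section C analyzes the explicit $\ell_\infty$ construction.
- Section D proves the lower bounds.

## A Proofs for General Perturbation Sets

Let $\tau$ be independent of the trajectory, with $\Pr[\tau=t]=(1-\gamma)\gamma^t$. Then $\Pr[\tau\ge t]=\gamma^t$ and $\mathbb E[\tau+1]=H$. Every normalized return equals $\mathbb E\,r(s_\tau,a_\tau)$.

### A.1 Proof of Theorem 1

Fix an adversary, and consider two laws for $(\tau,s_0,\hat s_0,a_0,\dots,s_\tau,\hat s_\tau,a_\tau)$. In both, the adversary generates $\hat s_t$ from the preceding history. Under $\mathbb P$ the agent draws $a_t\sim\pi(s_t)$, and under $\mathbb Q$ it draws $a_t\sim\pi(\hat s_t)$. All other conditional laws agree.

Under $\mathbb P$, the states and actions form an unperturbed trajectory. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\mathbb P}\big[\mathrm{KL}(\pi(s_t)\|\pi(\hat s_t))\,\big|\,\tau\ge t\big]\le\mathcal R_B(\pi).$$

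Since $r(s_\tau,a_\tau)\in[0,1]$, Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *If $K(\mathcal S\setminus B^+(s)|s)\le\delta'$ for all $s$, then $J(K\pi)\ge J_{B^+}(\pi)-H\delta'$.*

*Proof.* Running $K\pi$ without attack is the same as running $\pi$ on observations drawn from $K(\cdot|s_t)$. Replace each draw outside $B^+(s_t)$ by $s_t$. This defines an admissible $B^+$-adversary. The two runs can be coupled to agree through time $\tau$, except with probability at most $\mathbb E[\tau+1]\delta'=H\delta'$. ∎

The consequences stated in Theorem 2 follow from Lemma 2 and the definition of $\mathcal R_B$. It remains to construct $K$. We can do so separately on each connected component of the graph defined by $B$, so assume that this graph is connected.

**Step 1: duality.** Let $\mathcal K$ be the convex set of kernels with all entries positive. For each $s$, and each $\hat s\in B(s)\setminus\{s\}$, define

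$$f_s(K)=\frac{K(\mathcal S\setminus B^+(s)|s)}{5\delta}-1,\qquad f_{s,\hat s}(K)=\frac{T}{5C}\,\mathrm{KL}\big(K\pi(s)\|K\pi(\hat s)\big)-1.$$

These functions are finite and convex on $\mathcal K$. By the convex theorem of the alternative [23, Theorem 21.1], either some $K\in\mathcal K$ makes all of them negative, or there is a probability vector $\lambda$ with

$$\sum_s\lambda_sf_s(K)+\sum_{s,\hat s}\lambda_{s,\hat s}f_{s,\hat s}(K)\ge0\quad\text{for all }K\in\mathcal K.\tag{3}$$

In the first case we are done. Suppose that (3) holds.

**Step 2: the walk.** Define symmetric weights by $W(s,s)=\lambda_s+\zeta$ and

$$W(s,\hat s)=\lambda_{s,\hat s}+\lambda_{\hat s,s}+\zeta\qquad\text{for }\hat s\in B(s)\setminus\{s\},$$

with all other weights zero. Take $\zeta>0$ small enough that the total weight $Z$ is less than $5/2$. Set

$$m(s)=\frac1Z\sum_{\hat s}W(s,\hat s),\qquad P(s,\hat s)=\frac{W(s,\hat s)}{Z\,m(s)}.$$

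This is an irreducible $B$-walk, and

$$\lambda_s\le Z\,m(s),\qquad\lambda_{s,\hat s}\le Z\,m(s)P(s,\hat s).\tag{4}$$

Its transition kernel $K_t=e^{t(P-I)}$ lies in $\mathcal K$ for every $t>0$.

**Step 3: entropy dissipation.** Let $q_t(s)=K_t\pi(s)$ and $\bar q=\sum_sm(s)\pi(s)$. Stationarity gives $\sum_sm(s)q_t(s)=\bar q$. Hence

$$I(t):=\sum_sm(s)\,\mathrm{KL}(q_t(s)\|\bar q)=\sum_sm(s)\,\mathrm{KL}(q_t(s)\|q_0)-\mathrm{KL}(\bar q\|q_0).$$

By convexity of KL, $0\le I(t)\le C$.

The densities $h_t(s)=dq_t(s)/d\bar q$ are bounded above and away from zero, locally uniformly in $t>0$. We may therefore differentiate under the integral. Since $\partial_th_t(s)=\sum_{\hat s}P(s,\hat s)(h_t(\hat s)-h_t(s))$, we get

$$I'(t)=\sum_{s,\hat s}m(s)P(s,\hat s)\int\big(h_t(\hat s)-h_t(s)\big)\log h_t(s)\,d\bar q.$$

Exchange $s$ and $\hat s$ in the first term, using reversibility. This gives $I'(t)=-\mathcal E(t)$, where

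$$\mathcal E(t)=\sum_{s,\hat s}m(s)P(s,\hat s)\,\mathrm{KL}\big(q_t(s)\|q_t(\hat s)\big).$$

Thus $\int_0^T\mathcal E(t)\,dt\le C$, and $\mathcal E(t)\le C/T$ for some $t\in(0,T]$.

**Step 4: contradiction.** For this $t$, (4) bounds the left side of (3) at $K_t$ by

$$Z\left(\frac{\Pr[X_t\notin B^+(X_0)]}{5\delta}+\frac{T\,\mathcal E(t)}{5C}\right)-1\le\frac{2Z}5-1<0.$$

This contradicts (3). ∎

### A.3 Proof of Theorem 3

Let $(m,P)$ be the given walk. Draw the states independently from $m$, and set $r(s,a)=\mathbf 1\{a\in B^+(s)\}$. The policy that plays its observation has $J_{B^+}=1$.

Suppose that $J(\pi)\ge1-\eta$. Put $e(s)=\pi(\mathcal A\setminus B^+(s)|s)$, so that $\mathbb E_m\,e\le\eta$. Let $f(s)=\sqrt{\pi(\cdot|s)}$, a unit vector. If $B^+(x)$ and $B^+(y)$ are disjoint, Cauchy–Schwarz gives $\langle f(x),f(y)\rangle\le\sqrt{e(x)}+\sqrt{e(y)}$. By stationarity and Jensen's inequality,

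$$\mathbb E\|f(X_T)-f(X_0)\|_2^2\ge2\theta-4\sqrt\eta.$$

The operator $I-P$ is positive semidefinite on $L^2(m)$, and $1-e^{-Tu}\le Tu$ for $u\ge0$. Hence the left side equals

$$2\big\langle f,(I-e^{-T(I-P)})f\big\rangle_m\le T\sum_{s,\hat s}m(s)P(s,\hat s)\|f(s)-f(\hat s)\|_2^2.$$

Finally, $\|f(s)-f(\hat s)\|_2^2\le\mathrm{KL}(\pi(s)\|\pi(\hat s))$, so the last expression is at most $T\,\mathcal R_B(\pi)/H$. ∎

## B Proofs for Completeness

### B.1 Proof of Lemma 1

For $t\le T$, the walk makes more than $n$ jumps by time $t$ with probability at most $e^{(e-1)T-n}\le\delta/2$. The metric case follows at once.

For the other cases, condition on $j\le n$ jumps. The jump chain $Y_0,\dots,Y_j$ is stationary and reversible. Let $D(x)=\mathbb E[Y_1-Y_0\mid Y_0=x]$, so $\|D(x)\|_p\le\epsilon$. Following [18, 17], define

$$M=\sum_{i=1}^j\big(Y_i-Y_{i-1}-D(Y_{i-1})\big),\qquad M'=\sum_{i=1}^j\big(Y_{i-1}-Y_i-D(Y_i)\big).$$

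The first sum is a martingale. By reversibility, so is the second when summed in reverse order. Both have increments of norm at most $2\epsilon$. Since $M-M'=2(Y_j-Y_0)+D(Y_j)-D(Y_0)$,

$$\|Y_j-Y_0\|_p\le\max\{\|M\|_p,\|M'\|_p\}+\epsilon.\tag{5}$$

For $p=\infty$, Azuma's inequality and a union bound show that the maximum in (5) exceeds $u$ with probability at most $4d\,e^{-u^2/(8n\epsilon^2)}$. Take $u=\epsilon\sqrt{8n\log(8d/\delta)}$.

For finite $p$ we use two standard inequalities for a martingale $M$ with increments $\xi_i$:

$$\mathbb E\|M\|_p^p\le2\sum_i\mathbb E\|\xi_i\|_p^p\quad(1\le p\le2),\qquad\mathbb E\|M\|_p^2\le(p-1)\sum_i\mathbb E\|\xi_i\|_p^2\quad(p\ge2).$$

The first is [24] applied to each coordinate, and the second is the 2-smoothness of $\ell_p$ [25]. Put $a=n^{1/p}$ for $p<2$ and $a=\sqrt{pn}$ for $p\ge2$. Any martingale with at most $n$ increments of norm at most $2\epsilon$ then has $\mathbb E\|M\|_p\le4\epsilon a$. By Doob's inequality, it ever moves distance $12\epsilon a$ with probability at most $1/3$.

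Restart the martingale each time this happens. Each overshoot is at most $2\epsilon$, so $\Pr[\|M\|_p>14\epsilon ak]\le3^{-k}$ for every integer $k\ge1$. Take $k=\lceil\log(4/\delta)\rceil$ and apply this to both martingales in (5). ∎

### B.2 Proof of Theorem 4

Take $T=5HC/\eta^2$ and $\delta=\eta/(20H)$. Then $n=O(HC/\eta^2)$ in Lemma 1, which gives the stated sufficient values of $\Lambda$ for (1). For each $\pi\in\Pi_C$, Theorem 2 provides a policy $\pi'$ such that, in every environment,

$$J(\pi')\ge J_{B^+}(\pi)-\eta/4,\qquad\mathcal R_B(\pi')\le\eta^2.\tag{6}$$

The rest of the proof uses only (6).

(a) For $x\ge0$ we have $\sqrt{x/2}\le x/(4\eta)+\eta/2$. Theorem 1 therefore gives $J_B(\hat\pi)\ge L(\hat\pi)-\eta/2$. By (6), $L(\hat\pi)\ge L(\pi')-\zeta\ge J_{B^+}(\pi)-\eta/2-\zeta$ for every $\pi\in\Pi_C$.

(b) Combine (6) with Theorem 1.

(c) Estimate each $J(\pi')$ by averaging independent samples of $r(s_\tau,a_\tau)$. By Hoeffding's inequality, all estimates are accurate to $\eta/2$ with probability at least $1-\beta$. Output the policy $\pi'$ with the largest estimate $\hat J$, and let $v=\hat J-\eta/2-\eta/\sqrt2$. Part (b) gives both inequalities, because $1/4+1+1/\sqrt2<2$. ∎

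## C Proof of Theorem 5

Write $\Phi(q)=\mathrm{KL}(q\|q_0)$ and $y_j(\mu,s)=\sum_o\mu(o)\varphi_j(o-s)$. Let $F_s(\mu)=\frac1{2d}\sum_jy_j(\mu,s)^2$, so that $G_s(\mu)=\Phi(\mu\pi)/C+F_s(\mu)$. A minimizer exists because $G_s$ is finite and lower semicontinuous on a simplex.

**Locality.** The point mass at $s$ has $G_s\le2$. Hence

$$\sum_jy_j(\mu_s,s)^2\le4d.\tag{7}$$

By Cauchy–Schwarz, $\sum_jy_j(\mu_s,s)\le3d$. Since $e^{\|o-s\|_\infty/\rho}\le\sum_j\varphi_j(o-s)$, Markov's inequality gives the first claim.

**An optimality condition.** Let $\mu=\mu_s$, let $\mu'$ be arbitrary, and put $q=\mu\pi$ and $q'=\mu'\pi$. We claim that

$$\mathrm{KL}(q'\|q)\le\Phi(q')-\Phi(q)+C\,\langle\nabla F_s(\mu),\mu'-\mu\rangle.\tag{8}$$

For $q_t=(1-t)q+tq'$ we have the identity

$$(1-t)\Phi(q)+t\Phi(q')=\Phi(q_t)+(1-t)\,\mathrm{KL}(q\|q_t)+t\,\mathrm{KL}(q'\|q_t).$$

Substitute it into $G_s((1-t)\mu+t\mu')\ge G_s(\mu)$ and drop the nonnegative term $\mathrm{KL}(q\|q_t)$. Dividing by $t$ and letting $t\downarrow0$ gives (8), by lower semicontinuity of KL.

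**Smoothness.** Now take $\mu'=\mu_{\hat s}$. Put $u_j=y_j(\mu,s)$ and $v_j=y_j(\mu',s)$. For $j=(i,\sigma)$ let $c_j=e^{2\sigma(s_i-\hat s_i)/\rho}$, so that $y_j(\cdot,\hat s)^2=c_j\,y_j(\cdot,s)^2$. Add (8) to its counterpart at $\hat s$. The terms in $\Phi$ cancel, leaving

$$\mathrm{KL}(q'\|q)+\mathrm{KL}(q\|q')\le\frac Cd\sum_j(v_j-u_j)(u_j-c_jv_j).$$

Maximizing each summand over $v_j\in\mathbb R$ bounds it by

$$u_j^2\,\frac{(1-c_j)^2}{4c_j}=u_j^2\sinh^2\frac{s_i-\hat s_i}\rho.$$

Together with (7), this proves the second claim.

For the stated $\rho$ and $\Lambda$, the mass of $\mu_s$ outside $B^+(s)$ is at most $\eta/(4H)$. For $\hat s\in B(s)$, the KL divergence is at most $4C\sinh^2\big(\eta/(3\sqrt{HC})\big)\le\eta^2/H$. Lemma 2 then gives (6), and hence the conclusions of Theorem 4.

**Oracle complexity.** Fix $\beta\in(0,1/2]$. Let $\omega=\beta\log|\mathcal A|+h(\beta)$, where $h$ is the binary entropy. Changing $q$ by at most $\beta$ in total variation changes $\Phi(q)$ by at most $\omega$ [26].

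Let $\mathcal S'$ be the ball of radius $\rho\log(3d/\beta)$ around $s$. By locality, $\mu_s(\mathcal S')\ge1-\beta$. Conditioning $\mu_s$ on $\mathcal S'$ thus increases $G_s$ by at most

$$\omega+2\big((1-\beta)^{-2}-1\big)\le\omega+12\beta.$$

Now replace $\Phi(q)$ by $\Phi((1-\beta)q+\beta q_0)$, which changes the objective by at most $\omega$. The new objective is a convex function of $(q,y)\in\mathbb R^{|\mathcal A|+2d}$ whose gradient is $(1+|\mathcal A|/\beta)$-Lipschitz. For distributions on $\mathcal S'$, the vector $(q,y)$ ranges over a polytope of diameter $\mathrm{poly}(d/\beta)$.

The Frank–Wolfe method has error $O(\text{smoothness}\cdot\text{diameter}^2/k)$ after $k$ linear minimizations [27]. It therefore reaches error $\beta$ in $\mathrm{poly}(d,|\mathcal A|,1/\beta)$ steps. Each step is one oracle call, since the gradient in $y$ is nonnegative.

The output $\tilde\mu$ satisfies $G_s(\tilde\mu)-G_s(\mu_s)\le3\omega+13\beta$. By (8) and convexity of $F_s$,

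$$\mathrm{KL}\big(\tilde\mu\pi\,\|\,\pi'(s)\big)\le C(3\omega+13\beta).$$

Take $\beta$ polynomially small in $\zeta/C$ and apply Pinsker's inequality. ∎

## D Proof of Theorem 6

### D.1 The Common Construction

Let $n=\lfloor H/20\rfloor$. Then $n\ge H/40$ and $\gamma^{n+1}\ge0.9$. Fix a finite set $\mathcal X\subset\mathbb R^{d-1}$ of *signals*, each of norm greater than $R$. Fix also a set $\mathcal Z$ of permutations of $\mathcal X$, each moving every signal by at most $2\epsilon/3$.

An episode proceeds as follows.

1. The initial state carries a *tag* $w$, drawn uniformly from a finite set. The first action selects a *lane* $\ell\in\{1,2,3,4\}$ through a fixed surjection.
2. At times $t=1,\dots,n$, a fresh uniform signal $x_t$ is drawn. The state is the *record* $(w,\ell,x_1,a_1,\dots,x_t)$, and the agent plays $a_t$.
3. The process enters an absorbing winning state with probability $g(w,\ell,x_1,a_1,\dots,x_n,a_n)$. Otherwise it enters an absorbing losing state.

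The reward is $1$ in the winning state and $0$ elsewhere. Every return therefore equals $\gamma^{n+1}$ times the probability of winning. Only $g$ is unknown to the learner.

Give each state a distinct code in $[0,\epsilon/3]$. Embed a record as $(x_t,\text{code})\in\mathbb R^d$, and the initial and absorbing states as $(0,\text{code})$. A perturbation of size $R$ cannot exchange a record with a state of the other kind. The candidate $\pi_\ell$ selects lane $\ell$ when its observed signal is $0$. Otherwise it follows a *response rule* specified below.

For $z\in\mathcal Z^n$, possibly depending on the tag, let $\nu_z$ be the adversary that replaces every $x_i$ in the current record by $o_i=z_i(x_i)$. It leaves other states unchanged. This adversary is stationary and deterministic, and it has radius at most $\epsilon$. The $o_i$ are independent and uniform whatever $z$ is. Hence:

**Observation.** For any policy attacked by $\nu_z$, the law of $(w,\ell,o_1,a_1,\dots,o_n,a_n)$ does not depend on $z$.

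### D.2 The Circle Instance ($p\ge2$)

Take $R=1/10$ and $\epsilon=1/(10\Lambda)$. Given $\alpha_0\le2\epsilon/3\le1/15$, choose $\alpha\in[\alpha_0/2,\alpha_0]$ such that $e^{i\alpha}$ is a root of unity. The signals are the powers of $e^{i\alpha}$ in $\mathbb C=\mathbb R^2$, and the actions are $1,i,-1,-i$. The permutations are the rotations $x\mapsto e^{iz_t\alpha}x$ with $z_t\in\{\pm1\}$.

Call a sequence *successful* if $\sum_t\operatorname{Re}(x_t\bar a_t)\ge n/2$. The response rule chooses the action maximizing $\operatorname{Re}(o\bar a)$ for the observed signal $o$. Under any attack of radius $R$ it achieves $\operatorname{Re}(x_t\bar a_t)\ge1/\sqrt2-2R>1/2$ at every step. So it always succeeds.

Define the hidden statistic

$$W_z=\sum_tz_t\operatorname{Im}(x_t\bar a_t).$$

Under $\nu_z$ we have $x_t=e^{-iz_t\alpha}o_t$, and therefore

$$W_z=U\cos\alpha-D\sin\alpha,\qquad U=\sum_tz_t\operatorname{Im}(o_t\bar a_t),\qquad D=\sum_t\operatorname{Re}(o_t\bar a_t).\tag{9}$$

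Success implies $D\ge n/2-n\alpha\ge0.4n$. In turn, $D\ge0.4n$ implies $D\sin\alpha\ge0.39\,n\alpha$.

### D.3 Proof of Part (a)

Use the circle instance with $\alpha_0=\min\{2\epsilon/3,\,n^{-1/2}\}$. Draw a uniform lane $b$, and independent uniform vectors $z(w)\in\{\pm1\}^n$, one for each tag. Let $g=0$ on unsuccessful sequences. On successful ones, let

$$g=\begin{cases}\tfrac12&\text{if }\ell=b,\\[2pt] \tfrac12\big(1+\sin(W_{z(w)}/\sqrt n)\big)&\text{if }\ell\ne b.\end{cases}$$

Then $J_{B^+}(\pi_b)=\gamma^{n+1}/2$.

Sample in advance the tags of the $N$ training episodes and of one evaluation episode. With enough tags, they are all distinct except with probability at most $0.01\,\alpha\sqrt n$. Condition on distinct tags.

Within each training episode, the actions are independent of that episode's vector $z(w)$. By the symmetry $z\mapsto-z$, a successful sequence wins with probability exactly $1/2$ in every lane. The training transcript, and hence $\hat\pi$, is therefore independent of $b$ and of the vector $z$ belonging to the evaluation tag.

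Attack $\hat\pi$ with $\nu_z$. It chooses lane $b$ with probability $1/4$, and then wins with probability at most $1/2$. Suppose instead that it chooses another lane, and condition on its observations and actions. By the Observation, $z$ is still uniform. If $D<0.4n$, the agent loses. Otherwise, (9) gives

$$\mathbb E_z\sin\frac{W_z}{\sqrt n}=-\sin\Big(\frac{D\sin\alpha}{\sqrt n}\Big)\prod_{t=1}^n\cos\Big(\frac{\cos\alpha\,\operatorname{Im}(o_t\bar a_t)}{\sqrt n}\Big).$$

The product is at least $(1-\frac1{2n})^n\ge\frac12$. The argument of the sine lies in $[0.39\,\alpha\sqrt n,\,1]$, so the sine is at least $0.3\,\alpha\sqrt n$. In either case, the agent wins in this lane with probability at most $\frac12-0.075\,\alpha\sqrt n$.

Averaged over environments, the loss is thus at least

$$0.9\Big(\tfrac34\cdot0.075-0.01\Big)\alpha\sqrt n\ge\frac{\alpha\sqrt n}{25}.$$

Finally, $\alpha\sqrt n\ge\frac12\min\{1,\sqrt n/(15\Lambda)\}$ and $n\ge H/40$. ∎

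### D.4 Proof of Part (b)

Use a single tag, and draw $b$ and $z\in\mathcal Z^n$ uniformly. We will specify a set of successful sequences, a set of *trapped* sequences depending on $z$, and a number $\xi$, with the following properties.

1. The response rule succeeds with probability at least $0.9$ under every attack of radius $R$.
2. Each fixed successful sequence is trapped with probability at most $\xi$ over $z$.
3. For each fixed $(o_t,a_t)_{t\le n}$, the sequence $(z_t^{-1}(o_t),a_t)_{t\le n}$ is successful and untrapped with probability at most $\xi$ over $z$.

Let $g_0$ be the indicator of success. Let $g_{b,z}$ equal $g_0$, except that it vanishes on trapped sequences in lanes other than $b$. By property 1, $J_{B^+}(\pi_b)\ge0.9\,\gamma^{n+1}$.

Run the learner on $g_0$. Its queries and its output $\hat\pi_0$ are independent of $(b,z)$. By property 2, the run on $g_{b,z}$ with the same randomness is identical, except with probability at most $N\xi$. By the Observation and property 3, $\hat\pi_0$ wins in $g_{b,z}$ under $\nu_z$ with average probability at most $1/4+\xi$. The average loss is therefore at least

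$$\gamma^{n+1}\big(0.65-(N+1)\xi\big),$$

which exceeds $1/3$ if $4(N+1)\xi\le1$. It remains to establish the three properties with $\xi\le\exp(-cH/\Lambda^{\min\{p,2\}})$.

**The case $p\ge2$.** Use the circle instance with $\alpha_0=2\epsilon/3$, so that $\alpha\ge1/(30\Lambda)$. Call a sequence trapped if $W_z\le-n\alpha/6$, and put $\xi=e^{-n\alpha^2/72}$. Property 1 was shown in Section D.2, and property 2 is Hoeffding's inequality. By (9), a successful untrapped sequence has

$$U\cos\alpha>(0.39-\tfrac16)\,n\alpha>n\alpha/6.$$

A second application of Hoeffding's inequality gives property 3.

**The case $1\le p<2$.** Take $\epsilon=3$, $R=3\Lambda$ and $k=\lceil100(3\Lambda/2)^p\rceil\le226\Lambda^p$. The signals are the points of $\{\pm1\}^k$, which have norm $k^{1/p}>R$. The permutation indexed by $z_t\in[k]$ flips coordinate $z_t$, and so moves each signal by $2=2\epsilon/3$.

An action is a pair $(i_t,\sigma_t)\in[k]\times\{\pm1\}$. It is an *error* if $\sigma_t\ne x_{t,i_t}$. A sequence is successful if it has at most $n/10$ errors. It is trapped if

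$$Y:=\#\{t:\ a_t\text{ is an error and }i_t=z_t\}\ge\frac n{2k}.$$

Put $\xi=e^{-n/(24k)}$.

The response rule picks a uniform coordinate and reports its observed sign. An attack of radius $R$ flips at most $(R/2)^p\le k/100$ coordinates, so the expected number of errors is at most $n/100$. Markov's inequality gives property 1.

For a fixed successful sequence, $Y$ is binomial with mean at most $n/(10k)$. The Chernoff bound gives $\Pr[Y\ge n/(2k)]\le(e/5)^{n/(2k)}\le\xi$, which is property 2.

For property 3, let $E=\{t:\sigma_t=o_{t,i_t}\}$ and distinguish two cases.

- Suppose that $|E|\ge3n/4$. Each $t\in E$ contributes to $Y$ exactly when $z_t=i_t$, and no other step contributes. So $Y$ is binomial with mean at least $3n/(4k)$, and the Chernoff bound gives $\Pr[Y<n/(2k)]\le\xi$.
- Suppose that $|E|<3n/4$. Each of the more than $n/4$ steps outside $E$ is an error, independently, with probability $1-1/k\ge0.99$. Success allows errors on at most a $0.4$ fraction of them. By Hoeffding's inequality, this has probability at most $e^{-n/6}\le\xi$.

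This proves property 3 and completes the proof of Theorem 6. ∎
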